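\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\erf}{\mathrm{erf}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\hd}{\widehat d}

\title{Cutoff for Random Colorings of Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
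\maketitle

\begin{abstract}
For large constant $d$, the Glauber dynamics on the $k$-colorings of $G(n,d/n)$ is known to mix in $n^{2+o_d(1)}$ steps with as few as $k=(1+o_d(1))d$ colors. The proofs hide the vertices of high degree inside blocks. We ask how much these vertices really cost, and show that their degrees determine the whole convergence curve. Let $k$ be a large constant, let $d\le k-k^{2/3}\log k$, let $\theta=(k-1)/(k-2)$, and let $\Delta$ be the maximum degree. With high probability the relaxation time is $(2/k+o(1))\,n\theta^{\Delta}$, and the dynamics has cutoff at time $(n/k)\max_D\theta^D\log N_D$, where $N_D$ is the number of vertices of degree $D$. We also find the limit profile. In particular the mixing time is $\Theta(n\theta^\Delta\log\log n)=n^{1+(\log\theta+o(1))/\log\log n}$. The proof combines an entropy factorization that has the sharp exponential dependence on the degrees with a relative entropy comparison to a product chain.
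\end{abstract}

\section{Introduction}

Proper colorings are a basic example of a spin system with hard constraints. Given a graph $G=(V,E)$ on $n$ vertices with maximum degree $\Delta$, let $\mu$ be the uniform distribution on its proper $k$-colorings. A step of the \emph{Glauber dynamics} picks a uniform vertex and gives it a uniform color among those that its neighbors do not use. Let $P$ be the transition matrix and let
\[
\tv(t)=\max_\sigma\|P^t(\sigma,\cdot)-\mu\|_{\mathrm{TV}} .
\]
The \emph{mixing time} $\Tmix(\delta)$ is the least $t$ with $\tv(t)\le\delta$, and the \emph{relaxation time} $\Trel$ is the inverse of the spectral gap of $P$. There is \emph{cutoff} if, to first order, $\Tmix(\delta)$ does not depend on $\delta\in(0,1)$.

For $G(n,d/n)$ with constant $d$ we have $\Delta\sim\log n/\log\log n$, so results that need $k>\Delta$ say nothing about constant $k$. Following Dyer et al.~\cite{DFFV}, Mossel and Sly~\cite{MS10} proved polynomial mixing for a large constant $k=k(d)$, and Efthymiou~\cite{Eft} did so for $k>11d/2$. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EHSV} obtained the bound $O(n^{2+1/\log d})$ for $k\ge1.764d$ and large $d$. Recently Li and Yang~\cite{LY} proved polynomial mixing for $k\ge(1+\delta)d$, and Schiller~\cite{Sch} proved the bound $n^{2+o_d(1)}$ for $d+d^{1/2+\delta}\le k=O(d)$. For sampling with still fewer colors see \cite{GZ}.

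In these analyses the vertices of high degree are an obstacle to the proof. In \cite{EHSV} they are hidden inside blocks, and they are paid for at the end through an estimate on the relaxation time of a star. Some payment is necessary, since stars force a lower bound of $n^{1+\Omega(1/\log\log n)}$ \cite{MS10}. Upper bounds of the form $n^{1+O(1/\log\log n)}$, without the sharp constant, are known for the Ising and hard-core models \cite{MS13,EF}. We ask what the hidden vertices actually cost, and which of them are responsible. The answer is a formula in the degree sequence. Throughout,
\[
\theta=\frac{k-1}{k-2}.
\]

\begin{theorem}\label{thm:main}
There is $k_0$ such that for all fixed $k\ge k_0$ and $0<d\le k-k^{2/3}\log k$, the following holds with probability $1-o(1)$ over $G\sim G(n,d/n)$. The Glauber dynamics is ergodic,
\[
\Trel=(2/k+o(1))\,n\theta^\Delta,
\]
and, uniformly in $t\ge0$,
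\begin{equation}\label{eq:profile}
\tv(t)=\erf\left(\sqrt{\frac{k-1}{8}\sum_{v\in V}\exp\Big(-\frac{kt}{n\,\theta^{\deg v}}\Big)}\ \right)+o(1).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:cutoff}
In the same setting, let $N_D$ be the number of vertices of degree $D$. For every fixed $\delta\in(0,1)$,
\[
\Tmix(\delta)=\frac nk\max_{D}\ \theta^D\log N_D+O(n\theta^\Delta)
=\Big(\frac1e+O\Big(\frac1k\Big)\Big)\,n\theta^\Delta\log\log n ,
\]
where the constant in $O(1/k)$ is absolute. In particular there is cutoff.
\end{corollary}

Thus the mixing time is $n^{1+(\log\theta+o(1))/\log\log n}$. The relaxation time is set by the vertices of maximum degree, but the mixing time is not. The maximum in Corollary~\ref{cor:cutoff} is attained about $k$ below $\Delta$, where the vertices are a little faster and far more numerous. Our range of $k$ contains those of \cite{EHSV,LY}. It is smaller than that of \cite{Sch} in the second-order term.

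The formula has a simple explanation. A vertex of large degree $D$ finds a given new color available with probability $\theta^{-D}$, and an update then takes that color with probability $1/2$. So in units of $n$ steps its color should perform a random walk on the complete graph $K_k$, with spectral gap $\frac k2\theta^{-D}$. Equation \eqref{eq:profile} is the convergence curve of a product of such walks. Cutoff for product chains is classical \cite{DGM,BLY}, and Lubetzky and Sly~\cite{LS} proved cutoff on lattices by a reduction to a product chain. The work here is in justifying the reduction.

The first task is to show that nothing in the graph is slower than its stars. For example, two adjacent vertices of degree $\Delta/2$ must cost about $\theta^{\Delta/2}$, while the usual recursive comparison multiplies their costs. We prove an entropy factorization in which such costs add (Theorem~\ref{thm:fast}). This needs blocks of polylogarithmic size and a spectral independence constant far below $\log n$. As in \cite{BGGS,LY}, we apply the theorem of Chen, Liu and Vigoda~\cite{CLV} to the vertices outside the blocks. The contraction estimate at typical vertices, and the recursion that turns it into spectral independence, are adapted from Chen, Liu, Mani and Moitra~\cite{CLMM}.

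The second task is to show that the slow vertices move independently. Wherever we draw the line between slow and fast vertices, some slow vertex changes color long before the fast ones have mixed. So we cannot let the chain equilibrate between jumps. We use Yau's relative entropy method~\cite{Yau} instead, with an approximate eigenfunction attached to each slow vertex.

\medskip\noindent{\bf Outline of paper}
Section~\ref{sec:blocks} defines the blocks and states the entropy factorization. Section~\ref{sec:hub} analyzes one slow vertex, and Section~\ref{sec:product} proves Theorem~\ref{thm:main}. The results of Section~\ref{sec:blocks} are proved in the appendix.

\medskip\noindent{\bf Notation}
Implicit constants may depend on $k$ and $d$, and $n$ is large. For $A\subseteq V$, let $B(A,r)$ be the set of vertices within distance $r$ of $A$, let $\partial A=B(A,1)\setminus A$, let $\vol(A)=\sum_{v\in A}\deg v$, and let $\Delta(A)=\max_{v\in A}\deg v$. Degrees and distances refer to $G$. We write $\mu_Af$ for the conditional expectation of $f$ given the colors outside $A$, and
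\[
\Var_Af=\mu\big((f-\mu_Af)^2\big),\qquad \Ent_Af=\mu\big(f\log(f/\mu_Af)\big).
\]
We omit the subscript when $A=V$. The continuous-time dynamics has generator $\cL=n(P-I)=\sum_v(\mu_v-I)$ and Dirichlet form $\cE(f)=\sum_v\Var_vf$.

\section{Rapid mixing away from the hubs}\label{sec:blocks}

Set
\[
\eps=\tfrac1{10}k^{-1/3}\log k,\qquad \hd=(1-6\eps)k,\qquad \rho=1-\eps,
\]
so that $d\le(1-10\eps)k$. We use three scales,
\[
a=\Big\lfloor\frac{\log n}{100\log k}\Big\rfloor,\qquad
\ell=\Big\lceil\frac{\log n}{\sqrt{\log\log n}}\Big\rceil,\qquad L=\sqrt{\log n},
\]
which satisfy $L\ll\Delta\ll\ell\ll a$. A \emph{hub} is a vertex of degree at least $\Delta-(\log n)^{0.7}$, and $H$ is the set of hubs. A set $A$, possibly empty, is \emph{dense} if $\vol(A)\ge(1-7\eps)k|A|$. A \emph{witness} is a pair $(S,A)$, where $S$ is a nonempty connected set and $A\subseteq S$ is dense. Its weight is
\[
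w(S,A)=k^{-2|S|}\exp(\eps^2\vol(A)).
\]

\begin{lemma}\label{lem:typical}
With probability $1-o(1)$ the graph has the following properties.
\begin{enumerate}
\item[(a)] $\Delta\sim\log n/\log\log n$. Also $N_{\Delta-j}\le(\log n)^{j+3}$ for all $j\ge0$, and $N_{\Delta-j}\ge(\log n)^{j-2}$ for $3\le j\le2k$.
\item[(b)] Every ball of radius $10a$ induces a tree with at most one hub, or a unicyclic graph with no hub.
\item[(c)] Every hub has at least $e^{-d}\Delta/2$ neighbors of degree one. Every other vertex within distance $9\ell$ of it has degree at most $\Delta(\log\log n)^{-1/4}$.
\item[(d)] The witnesses have total weight at most $n^2$. Those for which $S$ contains a hub have total weight at most $e^\ell$.
\end{enumerate}
\end{lemma}

From now on $G$ is a graph with these properties, and all statements about it are deterministic. By (a), $\log n\le|H|\le e^{o(\Delta)}$.

Let $\Phi(v)=\max_{j\ge0}|B(v,j)|\,\hd^{-j}$, a variant of the branching value of \cite{BGGS}. Call $v$ \emph{light} if $\Phi(v)=1$ and \emph{heavy} otherwise. Light vertices have degree less than $\hd$. For heavy $v$, choose $j\ge1$ attaining the maximum and put $S(v)=B(v,j-1)$ and $m(v)=\vol(S(v))$. Since $m(v)+1\ge|B(v,j)|=\Phi(v)\hd^{\,j}\ge\hd\,|S(v)|$,
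\begin{equation}\label{eq:heavy}
S(v)\text{ is dense},\qquad j\le\log m(v),\qquad m(v)\ge\max\{\Phi(v),k/2\}.
\end{equation}

\begin{definition}
For heavy $v$ let $r(v)=\lceil30\eps^{-1}\log m(v)\rceil$, and let
\[
W=V\setminus\bigcup_{v\text{ heavy}}B(v,r(v)).
\]
The \emph{blocks} are the components of $G-W$. For $M\subseteq V$, the \emph{$M$-clusters} are the components of the graph induced on $(V\setminus W)\cup M$. We call $M$ \emph{sparse} if
\begin{equation}\label{eq:sparse}
\sum_{(S,A)}w(S,A)\,k^{1000|S\cap M|-|S|}\le n^3 .
\end{equation}
\end{definition}

The vertices of $W$ play the role of the breakpoints of \cite{Eft,EHSV}.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] $|B(v,j)|=O(k^j\log n)$ for all $v$ and $j$.
\item[(b)] The empty set is sparse. A uniform set of $\lceil n/\log n\rceil$ vertices is sparse with probability at least $1-1/n$.
\item[(c)] If $M$ is sparse, every $M$-cluster has diameter at most $a/2$, has $(\log n)^{O(1)}$ vertices, and has $O(L)$ vertices of degree at least $L$.
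\item[(d)] If $h\in H$ and $r\ge\ell$, every block that meets $B(h,r)$ lies in $B(h,2r)$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:typical} and~\ref{lem:blocks} are proved in Section~\ref{app:graph}. The \emph{closure} $\overline Y$ of a set $Y$ is the union of $Y$ and all blocks that meet $B(Y,1)$. By Lemma~\ref{lem:blocks}(c),
\begin{equation}\label{eq:closure}
\partial\overline Y\subseteq W,\qquad \overline Y\cup\partial\overline Y\subseteq B(Y,a),\qquad|\partial\overline Y|\le|Y|(\log n)^{O(1)}.
\end{equation}

A \emph{pinning} is a proper coloring of a subset of $W\cup H$. Every pinning extends to a proper coloring of $G$. Indeed, we can first color the rest of $W$ greedily. Each remaining vertex then has at least three colors left, because it has at most one neighbor in $H$ and is light if it has a neighbor in $W$. This suffices, since a block has at most one cycle.

\begin{definition}
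A \emph{tree instance} is a subtree $T$ of $G$ together with a set of edges $e=uw$ of $G$ with $u\in T$ and $w\notin T$, called \emph{terminals}. Each terminal carries a probability vector $p_e$ on $[k]$. A terminal is \emph{exceptional} if $w\notin W$, and we allow at most three of these. A proper coloring $\sigma$ of $T$ has probability proportional to $\prod_{e=uw}(1-p_e(\sigma_u))$.
\end{definition}

A point mass $p_e$ represents a neighbor of fixed color. The uniform vector $\mathbf u$ imposes no constraint.

\begin{lemma}\label{lem:tree}
Let $v$ be a vertex of a tree instance and let $p_v$ be its marginal.
\begin{enumerate}
\item[(a)] $p_v(c)\le1/(\eps k)$ for every color $c$.
\item[(b)] Changing the vectors on any set of terminals $uw$ with $w\in W$ and $\dist(v,w)\ge s$ changes $p_v$ by $O(\rho^{s/2})$.
\item[(c)] Multiply the weights by $\exp(t\sum_uf_u(\sigma_u))$, where $|f_u|\le1$ and the sum is over $u\in T\cap W$ with $\dist(v,u)\ge s$. Then the derivative of $p_v$ at $t=0$ is $O(\rho^{s/2})$.
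\item[(d)] If $v$ is heavy, then $\sum_u\|p_u-\mathbf u\|_1\le k^{-5}$. Here $u$ ranges over the neighbors of $v$ in $T$ whose component of $T-v$ has no exceptional terminal, and $p_u$ is the marginal of $u$ in that component alone.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{app:tree}. The next theorem says that a region relaxes about as fast as its largest star.

\begin{theorem}\label{thm:fast}
Let $\Lambda\subseteq V$ satisfy $\partial\Lambda\subseteq W\cup H$, and let $C_\Lambda=\theta^{\Delta(\Lambda)}\exp((\log n)^{0.55})$. Then
\[
\Ent_\Lambda f\le C_\Lambda\sum_{v\in\Lambda}\Ent_vf\quad\text{for all }f\ge0,\qquad
\Var_\Lambda f\le C_\Lambda\sum_{v\in\Lambda}\Var_vf\quad\text{for all }f.
\]
\end{theorem}

The proof is in Section~\ref{app:fast}. The case $\Lambda=V$ shows that the dynamics is ergodic.

\section{Analysis of a single hub}\label{sec:hub}

For $h\in H$ let $T_h=B(h,\Delta+2)$ and $Z_h=\overline{B(h,4\ell)}$. By Lemma~\ref{lem:blocks}(d), $Z_h\cup\partial Z_h\subseteq B(h,9\ell)$. Hence these sets induce trees, and they are disjoint for different hubs. Let $\pi_h$ be the uniform distribution on the proper colorings of the tree $T_h$.

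\begin{lemma}\label{lem:local}
Given any colors outside $Z_h$, the law of the colors on $T_h$ is within $\theta^{-3\Delta}$ of $\pi_h$ in total variation. This remains true if both laws are also conditioned on $\sigma_h$.
\end{lemma}

\begin{proof}
The conditional law on $Z_h$ is a tree instance. Compare it with the instance in which all terminal vectors are $\mathbf u$, whose marginal on $T_h$ is $\pi_h$. The set $Y=\overline{T_h}$ lies in $B(h,2\ell)$. So $\partial Y\subseteq W$ is at distance at least $\ell$ from $\partial Z_h$, and it has $e^{O(\Delta)}$ vertices. Couple their colors one at a time. By Lemma~\ref{lem:tree}(b), the coupling fails with probability $e^{O(\Delta)}\rho^{\ell/2}=e^{-\omega(\Delta)}$. If it succeeds, the conditional laws on $Y$ agree. Conditioning on $\sigma_h$ multiplies the error by $O(k)$.
\end{proof}

Suppose that for each hub $F_h\in[0,k]$ is a function of the colors on $T_h$ with $\pi_h(F_h)=1$. Applying the lemma to one hub at a time gives, for every $H'\subseteq H$,
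\begin{equation}\label{eq:indep}
\mu_{Z}\Big(\prod_{h\in H'}F_h\Big)=1+o(1)\ \text{ uniformly},\qquad\text{where }Z=\bigcup_{h\in H'}Z_h .
\end{equation}
In particular, every coloring of $H'$ has probability $(1+o(1))k^{-|H'|}$.

Fix a color $c$ and let $\chi=k\,\mathbf 1(\sigma_h=c)-1$. This is an eigenfunction of the walk on $K_k$. It is not accurate enough for the Glauber dynamics, because a hub that has just changed color may change back at once. We remove this effect by running the local dynamics for one unit of time. Put
\[
\cL_h=\sum_{v\in B(h,\Delta)}(\mu_v-I),\qquad \phi=e^{\cL_h}\chi .
\]
The generator $\cL_h$ acts on the colorings of $T_h$ and is reversible for $\pi_h$. So $-1\le\phi\le k-1$ and $\pi_h(\phi)=0$. The function $\phi$ depends only on the colors in $B(h,\Delta+1)$, and $\cL\phi$ only on those in $T_h$.

\begin{lemma}\label{lem:eigen}
Let $h$ be a hub of degree $D$.
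\begin{enumerate}
\item[(a)] $\|\cL\phi-\cL_h\phi\|_\infty\le\theta^{-3\Delta}$ and $\|\cL_h\phi\|_\infty\le e^{-\Omega(\Delta)}$.
\item[(b)] Both $\pi_h(|\cL_h\phi|)$ and $\pi_h(|\phi-\chi|)$ are $O(\theta^{-D})$.
\item[(c)] $\pi_h(\cL_h\phi\mid\sigma_h)=-\gamma_h\chi$, where $\gamma_h=\frac k2\theta^{-D}(1+O(1/\Delta))$ does not depend on $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Realize each update by drawing a uniform ordering of $[k]$ and taking the first available color. Run two copies with the same clocks and orderings, from colorings that differ at one vertex at distance $\Delta+1$ from $h$. They can disagree at $h$ at time $1$ only if the clocks along the connecting path ring in order. Hence $\|\cL\phi-\cL_h\phi\|_\infty\le k|T_h|/\Delta!\le\theta^{-3\Delta}$.

Let $\mathcal A$ be the event that at least two colors are missing from the neighbors of $h$. Then $|\cL_h\chi|\le k\mathbf 1_{\mathcal A}$. Consider a neighbor of $h$ of degree one. If its last ordering before time $s$ began with $c_1,c_2$, then it has one of these two colors at time $s$. For fixed $c_1,c_2$ this happens with probability at least $(1-e^{-s})/k^2$, independently for different such neighbors. By Lemma~\ref{lem:typical}(c),
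\begin{equation}\label{eq:close}
\|e^{s\cL_h}\cL_h\chi\|_\infty\le k^3e^{-\Omega(s\Delta)}\qquad(0\le s\le1).
\end{equation}
Taking $s=1$ completes (a).

Under $\pi_h$, given $\sigma_h$, the neighbors of $h$ are independent and uniform on the other $k-1$ colors. So a given one of these colors is missing with probability $\theta^{-D}$, and two given ones are missing with probability at most $\theta^{-2D}$. Thus $\pi_h(|\cL_h\chi|)=O(\theta^{-D})$. Part (b) follows, since the semigroup contracts $L^1(\pi_h)$ and $\phi-\chi=\int_0^1e^{s\cL_h}\cL_h\chi\,ds$. The same count gives
\begin{equation}\label{eq:flow}
-\pi_h(\chi\,\cL_h\chi)=k^2\cdot\frac1k\cdot\frac{k-1}{2}\,\theta^{-D}\big(1+O(\theta^{-D})\big),
\end{equation}
because the left side is $k^2$ times the probability that $\sigma_h=c$ and an update of $h$ changes this color.

The function $\pi_h(\cL_h\phi\mid\sigma_h)$ has mean zero and is invariant under the color permutations that fix $c$. It therefore equals $-\gamma_h\chi$ for a scalar $\gamma_h$, which by symmetry is the same for all $c$. Since $\pi_h(\chi^2)=k-1$,
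\[
(k-1)\gamma_h=-\pi_h(\chi\,\cL_h\chi)-\int_0^1\pi_h\big(\cL_h\chi\cdot e^{s\cL_h}\cL_h\chi\big)\,ds .
\]
By \eqref{eq:close} the integral is $O(\theta^{-D}/\Delta)$. Now (c) follows from \eqref{eq:flow}.
\end{proof}

\section{Reduction to a product chain - Proof of Theorem~\ref{thm:main}}\label{sec:product}

For $\xi\in[k]^H$ let $\mu^\xi=\mu(\cdot\mid\sigma_H=\xi)$, and let $f^\xi$ be its density with respect to $\mu$. We first show that it suffices to start from these distributions, and then we follow the dynamics from them.

\subsection{Burn-in}

\begin{lemma}\label{lem:burn}
For every initial coloring there is a time $j=o(n\theta^\Delta)$ at which the law of the dynamics is within $o(1)$ of a mixture of the $\mu^\xi$. Both bounds are uniform in the initial coloring.
\end{lemma}

\begin{proof}
Let $f_j$ be the density after $j$ steps and let $e_j=\Ent f_j$. Then $e_0\le n\log k$, and by convexity $\sum_v\Ent_vf_j\le n(e_j-e_{j+1})$. Let $H_1\subseteq H$ consist of the vertices of degree at least $\Delta-(\log n)^{0.6}$, and put
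\[
K=|H_1|\log k+1,\qquad C_1=\theta^{\Delta-(\log n)^{0.6}}e^{(\log n)^{0.55}},\qquad C_2=\theta^{\Delta-(\log n)^{0.7}}e^{(\log n)^{0.55}}.
\]
By Lemma~\ref{lem:typical}(a), $K\le\exp((\log n)^{0.65})$. By \eqref{eq:indep}, a density that depends only on the colors of $H_1$ has entropy at most $K$. So the chain rule and Theorem~\ref{thm:fast} give
\[
e_j\le K+\Ent_{V\setminus H_1}f_j\le K+nC_1(e_j-e_{j+1}).
\]
It follows that $e_m\le K+1$ for $m=\lceil2nC_1\log n\rceil=o(n\theta^\Delta)$. Hence some $j\in[m,2m]$ has $e_j-e_{j+1}\le(K+1)/m$. For this $j$, Theorem~\ref{thm:fast} gives
\[
\Ent_{V\setminus H}f_j\le(K+1)\,C_2/C_1=o(1).
\]
By Pinsker's inequality, $f_j$ is within $o(1)$ in $L^1(\mu)$ of $\mu_{V\setminus H}f_j$, which is a mixture of the $f^\xi$.
\end{proof}

\subsection{The hubs move independently}

Fix $\xi$, and let $\chi_h,\phi_h$ be the functions of Section~\ref{sec:hub} for the hub $h$ and the color $\xi_h$.

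\begin{proposition}\label{prop:product}
Uniformly in $\xi$ and in $0\le s\le\theta^\Delta\log n$,
\[
\Big\|e^{s\cL}f^\xi-\prod_{h\in H}\big(1+e^{-\gamma_hs}\chi_h\big)\Big\|_{L^1(\mu)}=o(1).
\]
If $t=ns$ is an integer, the same holds with $P^t$ in place of $e^{s\cL}$.
\end{proposition}

\begin{proof}
Let $\delta=|H|^{-2}$ and $\alpha_h=\alpha_h(s)=(1-\delta)e^{-\gamma_hs}$. Put
\[
f_s=e^{s\cL}f^\xi,\qquad g_s=\prod_{h\in H}(1+\alpha_h\phi_h),\qquad \mathcal H(s)=\mu\big(f_s\log(f_s/g_s)\big).
\]
Each factor of $g_s$ lies in $[\delta,k]$, and $1/\delta=e^{o(\Delta)}$. Write $\E_h=\mu_{Z_h\setminus\{h\}}$. Since $\deg h=\Delta-o(\Delta)$, Lemmas~\ref{lem:local} and~\ref{lem:eigen}(b) give the pointwise bound
\begin{equation}\label{eq:L1}
\E_h|\cL_h\phi_h|+\E_h|\phi_h-\chi_h|\le\theta^{-\Delta}e^{o(\Delta)} .
\end{equation}
Under $\mu^\xi$ we have $\chi_h=k-1$, so $\log\frac{k}{1+\alpha_h(0)\phi_h}\le2\delta+|\phi_h-\chi_h|/\delta$. With \eqref{eq:indep} and \eqref{eq:L1}, this shows that $\mathcal H(0)\le o(1)$.

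For positive $F$ we have $\cL\log F\le(\cL F)/F$. Applying this to $F=f_s/g_s$ for $s>0$, and using reversibility, we get Yau's inequality
\begin{equation}\label{eq:yau}
\mathcal H'(s)\le\mu\Big(f_s\,\frac{\cL g_s-\partial_sg_s}{g_s}\Big)=\sum_{h\in H}\mu(f_sQ_h),\qquad
Q_h=\alpha_h\frac{\cL\phi_h+\gamma_h\phi_h}{1+\alpha_h\phi_h}.
\end{equation}
The equality holds because an update changes at most one factor of $g_s$. We claim that, for some $\kappa=e^{-\Omega(\Delta)}$,
\begin{equation}\label{eq:Q}
|Q_h|\le\kappa,\qquad\E_h(Q_h^2)\le\kappa\theta^{-\Delta},\qquad|\E_hQ_h|\le\kappa\theta^{-\Delta}.
\end{equation}
The first bound follows from Lemma~\ref{lem:eigen}(a), and the second from the first and \eqref{eq:L1}. For the third, let
\[
Q_h^0=\alpha_h\frac{\cL_h\phi_h+\gamma_h\chi_h}{1+\alpha_h\chi_h}.
\]
Its denominator is a function of $\sigma_h$, so $\pi_h(Q_h^0\mid\sigma_h)=0$ by Lemma~\ref{lem:eigen}(c). Hence $|\E_hQ_h^0|\le\theta^{-2\Delta}$ by Lemma~\ref{lem:local}. Lemma~\ref{lem:eigen}(a) gives $|Q_h-Q_h^0|\le e^{-\Omega(\Delta)}|\phi_h-\chi_h|+\theta^{-2\Delta}$, and \eqref{eq:L1} completes the proof of \eqref{eq:Q}.

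Write $\sqrt{f_s}=y+z$ with $y=\E_h\sqrt{f_s}$, so that $\mu(y^2)\le1$. Expanding the square and using \eqref{eq:Q} and Cauchy--Schwarz,
\[
\mu(f_sQ_h)\le\kappa\theta^{-\Delta}+2\sqrt{\kappa\theta^{-\Delta}\mu(z^2)}+\kappa\mu(z^2)\le2\sqrt\kappa\,\big(\theta^{-\Delta}+\mu(z^2)\big).
\]
All degrees in $Z_h\setminus\{h\}$ are $o(\Delta)$ by Lemma~\ref{lem:typical}(c). So Theorem~\ref{thm:fast} gives $\mu(z^2)\le e^{o(\Delta)}\cE(\sqrt{f_s})$. The standard inequality $-\frac{d}{ds}\Ent f_s\ge4\cE(\sqrt{f_s})$ gives $\int_0^\infty\cE(\sqrt{f_s})\,ds\le\Ent f^\xi=O(|H|)$. Integrating \eqref{eq:yau}, we obtain
\[
\mathcal H(s)\le o(1)+2|H|\sqrt\kappa\,\big(\log n+e^{o(\Delta)}\big)=o(1).
\]

By \eqref{eq:indep} we have $\mu(g_s)=1+o(1)$, so Pinsker's inequality gives $\|f_s-g_s\|_1=o(1)$. Now replace the factors of $g_s$, one at a time, by $1+e^{-\gamma_hs}\chi_h$. By \eqref{eq:indep} and \eqref{eq:L1}, the total change in $L^1$ is at most $2\sum_h(k\delta+\mu(|\phi_h-\chi_h|))=o(1)$. This proves the first assertion.

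Only updates of hubs change $f^\xi$, so $\|P^{j+1}f^\xi-P^jf^\xi\|_1\le2|H|/n$ for every $j$. Also, $e^{s\cL}$ is the average of $P^j$ over a Poisson variable $j$ of mean $t$. Thus $\|P^tf^\xi-e^{s\cL}f^\xi\|_1\le2|H|\sqrt t/n=o(1)$.
\end{proof}

\subsection{The profile and the relaxation time}

\begin{proof}[Proof of \eqref{eq:profile} and Corollary~\ref{cor:cutoff}]
Let
\[
\Gamma(s)=\sum_DN_D\exp(-k\theta^{-D}s),\qquad s_*=\frac1k\max_D\theta^D\log N_D .
\]
We have $\max_jj\theta^{-j}=k/e+O(1)$, with an absolute constant, and the maximum is attained at $j=k+O(1)$. So Lemma~\ref{lem:typical}(a) gives $s_*=(1/e+O(1/k))\theta^\Delta\log\log n$. At $s=s_*+x\theta^\Delta/k$, the term $D=\Delta-j$ of $\Gamma(s)$ is at most $\exp(-x\theta^j)$, with equality for some $j$. Hence, uniformly in $n$, $\Gamma(s)\to0$ as $x\to\infty$ and $\Gamma(s)\to\infty$ as $x\to-\infty$. The corollary therefore follows from \eqref{eq:profile}. Since $\tv$ and $\Gamma$ are nonincreasing, it suffices to prove \eqref{eq:profile} for $t=ns$ with $x$ bounded.

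Let $s'=s+o(\theta^\Delta)$. The vertices of degree $\Delta-j$ contribute at most
\[
(\log n)^{j+3}\exp(-\Omega(\theta^j\log\log n))
\]
to each of $\Gamma(s)$ and $\sum_he^{-2\gamma_hs'}$. So the values of $j$ above a suitable constant contribute $o(1)$ in total. For the other $j$ the exponents are $O(\log\log n)$, and by Lemma~\ref{lem:eigen}(c) the exponents in the two sums differ by $o(1)$. Therefore
\[
b^2:=(k-1)\sum_{h}e^{-2\gamma_hs'}=(k-1)\Gamma(s)+o(1)=O(1),\qquad\max_he^{-\gamma_hs'}=o(1).
\]
For a uniform coloring of $H$, the $\chi_h$ are independent and bounded, with mean $0$ and variance $k-1$. By a Taylor expansion and the central limit theorem, the logarithm of $\prod_h(1+e^{-\gamma_hs'}\chi_h)$ is then asymptotically distributed as $b\mathcal N-b^2/2$, where $\mathcal N$ is a standard normal variable. By \eqref{eq:indep} and Proposition~\ref{prop:product}, the distance from $\mu$ after $ns'$ steps started from any $\mu^\xi$ is
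\[
\E\big(1-e^{b\mathcal N-b^2/2}\big)_++o(1)=\erf(b/\sqrt8)+o(1).
\]
Taking $s'=s$ gives the lower bound on $\tv(t)$, by convexity. Taking $s'=s-j/n$, with $j$ from Lemma~\ref{lem:burn}, gives the upper bound.
\end{proof}

\begin{proof}[Proof of the formula for $\Trel$]
Let $\gamma=n/\Trel$ be the spectral gap of $\cL$, and let $\gamma_*=\frac k2\theta^{-\Delta}$. Use $\chi_h$ as a test function, where $\deg h=\Delta$. By \eqref{eq:flow} and Lemma~\ref{lem:local}, $\gamma\le(1+o(1))\gamma_*$.

Conversely, let $\cL F=-\gamma F$ with $\mu(F)=0$ and $\mu(F^2)=1$, and let $\bar F=\mu(F\mid\sigma_H)$. Theorem~\ref{thm:fast} gives $\mu((F-\bar F)^2)\le C_{V\setminus H}\,\gamma=o(1)$. So for $s=\theta^\Delta$,
\[
e^{-\gamma s}=\sum_{\xi,\xi'}J(\xi,\xi')\bar F(\xi)\bar F(\xi')+o(1),
\]
where $J$ is the joint law of the hub colors at times $0$ and $s$ in the stationary dynamics. Let $J'$ be the corresponding law for independent stationary walks on $K_k$ with gaps $\gamma_h$. The matrix $J-J'$ is symmetric. By Proposition~\ref{prop:product} and \eqref{eq:indep}, its absolute row sums are $o(k^{-|H|})$. Under the uniform law, $\bar F$ has mean $o(1)$ and second moment $1+o(1)$. We may therefore replace $J$ by $J'$, which gives $e^{-\gamma s}\le\max_he^{-\gamma_hs}+o(1)=e^{-k/2}+o(1)$. Hence $\gamma\ge(1-o(1))\gamma_*$.
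\end{proof}

\section{Conclusions}

For $k\ge(1+o_d(1))d$, the convergence of the Glauber dynamics on $G(n,d/n)$ is governed by polylogarithmically many vertices of nearly maximum degree. Sections~\ref{sec:hub} and~\ref{sec:product} use the relation between $k$ and $d$ only through the results of Section~\ref{sec:blocks}. The surplus $k^{2/3}\log k$ comes from the buffers, whose radius $r(v)$ must be small enough that they do not percolate. We do not know for how small a $k$ the formula \eqref{eq:profile} remains true.

\appendix

\section{The random graph and its blocks}\label{app:graph}

\subsection{Proof of Lemma~\ref{lem:typical}}

(a) Let $\lambda_D=\E N_D$, and let $\Delta_0\sim\log n/\log\log n$ be the largest $D$ with $\lambda_D\ge1$. For $D\le2\Delta_0$ we have $\lambda_{D-1}/\lambda_D\sim D/d$. This ratio is at most $\frac12\log n$, and it is $(\log n)^{1-o(1)}$ when $D\sim\Delta_0$. Also $\sum_{D\ge\Delta_0+2}\lambda_D=o(1)$, and $N_D$ has variance at most $\lambda_D+o(\lambda_D^2)$. The first and second moment methods give $|\Delta-\Delta_0|\le1$ and the lower bounds. Markov's inequality gives $N_{\Delta_0+1-j}\le(\log n)^{j+1}$ for all $j\ge0$, except with probability $\sum_j2^{-j}/\log n$. The upper bounds follow.

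For the other parts we may enlarge $H$ to the set of vertices of degree at least $D_0=\Delta_0-1-(\log n)^{0.7}$. A given vertex has degree at least $D_0-O(1)$ with probability $e^{o(\Delta_0)}/n$.

(b) A violation yields a connected subgraph with at most $40a+2$ edges, made of $O(1)$ paths, that has two cycles, or two hubs, or a cycle and a hub. The expected number of these is at most $a^{O(1)}k^{40a+2}n^{-1+o(1)}=o(1)$.

(c) Condition on the neighbors of a hub. They span no edge, except with probability $n^{-1+o(1)}$. Each of them independently has no edge to the rest of the graph with probability $e^{-d}+o(1)$. By Chernoff's bound the first assertion fails for this hub with probability $e^{-\Omega(\Delta_0)}$, and $\E|H|=e^{o(\Delta_0)}$. For the second assertion, the expected number of offending paths is at most $e^{o(\Delta_0)}k^{9\ell}\exp(-\Omega(\log n/(\log\log n)^{1/4}))=o(1)$.

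(d) Let $t=\eps/2$. If $A$ is dense, then
\[
\eps^2\vol(A)\le t\big(\vol(A)-(1-9\eps)k|A|\big).
\]
Fix $A\subseteq S$ with $|S|=m$, and condition on the presence of a spanning tree of $S$. The tree contributes at most $2m$ to $\vol(A)$. Every other pair $e$ multiplies $\E e^{t\,\vol(A)}$ by at most $\exp(\frac dn|e\cap A|(e^{2t}-1)/2)$. Since $d(e^{2t}-1)/2\le t(1-9\eps)k$, the conditional expectation of $e^{\eps^2\vol(A)}\mathbf 1(A\text{ dense})$ is at most $e^m$. So the expected total weight is at most
\[
\sum_{m\ge1}\binom nm m^{m-2}(d/n)^{m-1}2^me^mk^{-2m}\le n\sum_{m\ge1}(2e^2/k)^m\le n .
\]
To require that a chosen $h\in S$ be a hub, insert the factor $x^{\deg h-D_0}$ with $x=\Delta_0$. The non-tree pairs at $h$ then contribute at most $e^{2dx}$. By the weighted Cayley formula, the number $m^{m-2}$ of trees is replaced by $x(x+m-1)^{m-2}\le xe^xm^{m-2}$. There are $m$ choices of $h$. So the expected weight of these witnesses is at most $nx^{-D_0}e^{O(x)}=e^{O(\Delta_0)}$. Markov's inequality gives both assertions.\qed

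\subsection{Proof of Lemma~\ref{lem:blocks}}

Let $v$ be heavy. By \eqref{eq:heavy}, $|S(v)|\le2m(v)/k$ and $m(v)\ge k/2$. Since $\eps^3k/\log^2k\to\infty$ as $k\to\infty$, for $k\ge k_0$ we have
\begin{equation}\label{eq:pay}
\big(|S(v)|+4r(v)\big)\log k\le10^{-4}\eps^2m(v).
\end{equation}
The witness $(S(v),S(v))$ has weight at most $n^2$. Hence $\Phi(v)\le m(v)=O(\log n)$, which proves (a), and $r(v)=O(\log\log n)$.

For the random set $M$ in (b), $\E\,k^{1000|S\cap M|}\le(1+2k^{1000}/\log n)^{|S|}\le k^{|S|}$. So (b) follows from Lemma~\ref{lem:typical}(d) and Markov's inequality.

For (c), go through the heavy vertices in order of decreasing $m(v)$, and select $v$ if $S(v)$ is disjoint from the sets of the vertices selected earlier. The \emph{centers} are the selected vertices and the vertices of $M\cap W$; for the latter put $r=0$. For each heavy $v$, the set $S(v)$ meets $S(c)$ for a selected $c$ with $m(c)\ge m(v)$. Hence, by \eqref{eq:heavy}, each vertex $x$ of a cluster $U$ is joined inside $U$ to a center $c(x)$ by a path of length at most $2r(c(x))$. Link $c(x)$ and $c(y)$ whenever $xy$ is an edge in $U$. This gives a connected graph on the centers $c(x)$, $x\in U$.

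Given a nonempty set $X\subseteq U$ of at most $q$ vertices, take a minimal subtree of this graph containing $c(X)$. It has at most $q$ leaves, so its degrees exceed $2$ by at most $q$ in total. Let $S$ be the union of the paths that realize its links, the paths from each $x\in X$ to $c(x)$, and the sets $S(c)$ of its selected centers. Then $S$ is connected and
\[
|S|\le\sum_{c\text{ selected}}\big(|S(c)|+4r(c)\big)+|S\cap M|+O(q\log\log n).
\]
Let $A$ be the union of these disjoint sets $S(c)$ and the vertices of $X$ of degree at least $k$. Then $A$ is dense. By \eqref{eq:pay}, the term of the witness $(S,A)$ in \eqref{eq:sparse} is at least
\begin{equation}\label{eq:term}
k^{997|S|}\,e^{\eps^2\vol(A)/2}\,(\log n)^{-O(q)}.
\end{equation}

With $q=2$ this gives $|S|\le a/2$, which bounds the diameter. Taking $X$ to be the set of all $q$ vertices of degree at least $L$ gives $q(\eps^2L/2-O(\log\log n))\le3\log n$, so $q=O(L)$. To bound $|U|$, take $q=\lceil\log n\rceil$. Every $q$-tuple from $U$ lies in one of the sets $S$ just constructed, and $S$ contains $|S|^q\le q^qk^{|S|}$ tuples. Summing over the distinct witnesses gives $|U|^q\le q^qn^3(\log n)^{O(q)}$. This proves (c).

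For (d), take $M=\emptyset$ and $X=\{x,y\}$, where $x\in U\cap B(h,r)$ and $y\in U$. Add to $S$ a shortest path from $h$ to $x$. By \eqref{eq:term}, the new witness has weight at least $k^{997|S|-2r}(\log n)^{-O(1)}$. It contains a hub, so its weight is at most $e^\ell$. Thus $\dist(x,y)\le|S|\le r$.\qed

\section{Correlation decay on trees - Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Root the tree at the vertex of interest. In this section, for any $v\in T$, $p_v$ is the marginal of $v$ in the instance on the subtree below $v$. Thus
\begin{equation}\label{eq:rec}
p_v(c)=\frac{q_v(c)}{Z_v}\prod_{u}(1-p_u(c)),\qquad q_v(c)=\prod_{e}(1-p_e(c)),
\end{equation}
where $u$ ranges over the children of $v$, $e$ ranges over the terminals at $v$, and $Z_v$ normalizes. If $v$ is light, then $Z_v\ge k-\deg v\ge6\eps k$.

Let $\bar d=(1-4\eps)k$ and $R=\lceil\eps^{-1}\log k\rceil$. Define weights from the leaves up by
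\[
\psi_v=\max\Big\{1,\ \bar d^{\,-1}\sum_u\psi_u\Big\}.
\]
Then $\psi_v\le\sum_j|B(v,j)|\bar d^{\,-j}\le k\Phi(v)$. If there is no heavy vertex within distance $R$ of $v$, then iterating the definition gives $\psi_v\le\max\{1,k(\hd/\bar d)^R\}=1$. Call $v$ \emph{deep} if it is within distance $R+2$ of a heavy vertex. We have
\begin{equation}\label{eq:buffer}
\psi_v\rho^{\dist(v,W)/2}\le k^{-10}\ \text{ if $v$ is deep},\qquad\psi_v=1\ \text{ otherwise}.
\end{equation}
Indeed, a heavy $v$ has $\psi_v\le km(v)$ and $\dist(v,W)\ge r(v)$. A light deep $v$ has $\psi_v\le k$ and $\dist(v,W)\ge28\eps^{-1}\log k$.

Put $\eta=1/(\eps k)$. We prove the following by induction on the height of $v$, for all choices of terminal vectors.
\begin{enumerate}
\item[(i)] $p_v(c)\le\eta$. If $v$ is deep, then $p_v(c)\le1/(k-4)$, and $\sum_u\|p_u-\mathbf u\|_1\le k^{-5}$, where the sum is over the children whose subtrees have no exceptional terminal.
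\item[(ii)] Changing non-exceptional terminals attached at depth at least $s$ below $v$ changes $p_v$ by at most $k^2\psi_v\rho^s$ in $\ell_1$. The same bound holds for the derivative at $t=0$ under a tilt as in (c) at depth at least $s$.
\end{enumerate}
The lemma follows from (i), (ii) and \eqref{eq:buffer}, since in (b) and (c) the depth is at least $\max\{s,\dist(v,W)\}-1$.

\paragraph{Proof of (i).}
If $v$ is not deep, it is light and the bound on $Z_v$ suffices. Let $v$ be deep, so that it has no neighbor in $W$. If all terminals below a child $u$ carry $\mathbf u$, then $p_u=\mathbf u$. So (ii) for the children gives
\[
\sum_u\|p_u-\mathbf u\|_1\le k^2\,\bar d\,\psi_v\,\rho^{\dist(v,W)-2}\le k^{-5}.
\]
The product of these children's factors in \eqref{eq:rec} is therefore constant in $c$, up to a factor $1+O(k^{-5})$. At most three factors remain. Their product is at most $1$, and its sum over $c$ is at least $k-3$. Hence $p_v(c)\le1/(k-4)$.

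\paragraph{Proof of (ii).}
For a change of terminals, interpolate their vectors linearly over $t\in[0,1]$. In either case let a dot denote $d/dt$, and put $\|\dot p_v\|^2=\sum_c\dot p_v(c)^2/p_v(c)$, summed over the support. This norm dominates the $\ell_1$ norm. Let $\zeta_v(c)$ be the logarithmic derivative of $q_v(c)$, or of the tilt at $v$. By \eqref{eq:rec}, $\|\dot p_v\|^2$ is the variance under $p_v$ of $\zeta_v(c)-\sum_u\dot p_u(c)/(1-p_u(c))$. Hence
\[
\|\dot p_v\|\le\|\zeta_v\|_{L^2(p_v)}+\frac{\sqrt{\Sigma}}{1-\eta},\qquad \Sigma=\sum_cp_v(c)\Big(\sum_u|\dot p_u(c)|\Big)^2 .
\]
Let $\beta=\max_u\|\dot p_u\|/\psi_u$. Cauchy--Schwarz with the weights $\psi_up_u(c)$ gives
\[
\Sigma\le\beta^2\Big(\sum_u\psi_u\Big)\max_c\Big(p_v(c)\sum_u\psi_up_u(c)\Big).
\]
If $v$ is within distance $R+1$ of a heavy vertex, then $v$ and its children are deep. So $\sqrt\Sigma\le\beta\psi_v\bar d/(k-4)$.

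Otherwise $v$ is light, and $\psi_u=1$ for each of its $j$ children. Here we follow \cite{CLMM}. Let $x_c=\sum_up_u(c)$ and $K=\sum_cq_v(c)$. Then $\sum_cx_c=j$ and $K\ge j+6\eps k$. By Jensen's inequality,
\[
Z_v\ge\sum_cq_v(c)e^{-(1+\eta)x_c}\ge Ke^{-(1+\eta)j/K}\ge Ke^{-1-\eta}.
\]
So $p_v(c)x_c\le x_ce^{-x_c}/Z_v\le e^\eta/K$, and $\Sigma\le\beta^2e^\eta j/K\le\beta^2e^\eta(1-6\eps)$. Since $\eta$ is much smaller than $\eps$, in both cases
\[
\frac{\|\dot p_v\|}{\psi_v}\le\|\zeta_v\|_{L^2(p_v)}+\rho\max_u\frac{\|\dot p_u\|}{\psi_u}.
\]
The same inequality holds at every descendant of $v$. Thus $\|\dot p_v\|\le A\psi_v\rho^s/\eps$ if all the $\zeta$'s have norm at most $A$ and vanish at depths less than $s$.

For a tilt we can take $A=1$. For a change of terminals, let $e$ be a changed terminal at a vertex $y$. Then $y$ is adjacent to $W$, so it is light and $p_y(c)\le1-p_e(c)$. Also $1-p_e(c)\ge\min\{t,1-t\}|\dot p_e(c)|$. So $\dot p_e/(1-p_e)$ has squared norm at most $2/\min\{t,1-t\}$ in $L^2(p_y)$. We can therefore take $A=k\sqrt{2/\min\{t,1-t\}}$, whose integral over $[0,1]$ is $4k$. As $4k/\eps\le k^2$, this proves (ii).\qed

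\section{Entropy factorization - Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\subsection{Influences between the vertices outside the blocks}

For a pinning $\tau$, an unpinned vertex $v\in W$, and a color $c$ allowed at $v$, let $\mu^{\tau,c}$ be $\mu$ conditioned on $\tau$ and on $\sigma_v=c$.

\begin{lemma}\label{lem:SI}
Let $I$ be the maximum of $|\mu^{\tau,c}(F)-\mu^{\tau,c'}(F)|$ over all $\tau,v,c,c'$ and all $F=\sum_{u\in W}f_u(\sigma_u)$ with $0\le f_u\le1$. Then $I\le(\log\log n)^{O(1)}$.
\end{lemma}

\begin{proof}
Fix $v\in W$. If $B(v,10a)$ contains a hub, let $X_0$ consist of that hub. If it contains a cycle, let $X_0=\{x,y\}$ for an edge $xy$ of the cycle. Otherwise let $X_0=\emptyset$. If $X_0\not\subseteq B(v,4a)$, reset $X_0$ to $\emptyset$. Put
\[
X=X_0\cup\{v\},\qquad r=\lceil4\eps^{-1}\log\log\log n\rceil,\qquad Y=\overline{B(X,r)},\qquad Z=\overline{B(X,3a)}.
\]
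By \eqref{eq:closure}, $|\partial Y|\le(\log n)^{O(1)}$, and $X\cup\partial Y$ is at distance at least $a$ from $\partial Z$. The graph on $Z\cup\partial Z$ has no hub outside $X_0$, and it is a forest once we delete $xy$ in the case $X_0=\{x,y\}$. We first show that, for all $\tau,c,c'$,
\begin{equation}\label{eq:sphere}
\sum_{u\in\partial Y}\big\|\mu^{\tau,c}(\sigma_u\in\cdot)-\mu^{\tau,c'}(\sigma_u\in\cdot)\big\|_{\mathrm{TV}}\le\delta,\qquad\text{where }\delta=O\big((\log\log n)^{-2}\big).
\end{equation}

For a coloring $\omega$ of $\partial Z$ compatible with $\tau$, let $\nu^\omega$ be the uniform law on the proper colorings of this forest that agree with $\omega$, and with $\tau$ on $W$. Let $\mathcal C_c$ be the event that $\sigma_v=c$ and the omitted constraint, if any, holds. That constraint is either $\sigma_x\ne\sigma_y$ or the color that $\tau$ gives to the hub. On $Z$, the law $\mu^{\tau,c}$ is a mixture of the laws $\nu^\omega(\cdot\mid\mathcal C_c)$. We have $\nu^\omega(\mathcal C_c)=\Omega(1)$. Indeed, $\sigma_v=c$ has probability at least $2^{-k}/k$ by \eqref{eq:rec}. Given this, the constraint has probability at least $1/(2k)$ by Lemma~\ref{lem:tree}(a) or (d).

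By the chain rule, the law of the colors of $X\cup\{u\}$ under $\nu^\omega$ is a product of at most four marginals in tree instances, each with at most two exceptional terminals. By Lemma~\ref{lem:tree}(b), it changes by $O(\rho^{a/2})$ when $\omega$ changes. So, at a total cost of $O(|\partial Y|\rho^{a/2})=n^{-\Omega(1)}$, we may use a single $\nu=\nu^\omega$ for both laws in \eqref{eq:sphere}.

The sum then equals $\nu(F\mid\mathcal C_c)-\nu(F\mid\mathcal C_{c'})$ for some $F=\sum_{u\in\partial Y}f_u(\sigma_u)$ with $0\le f_u\le1$. Let $\nu_t\propto e^{tF}\nu$. Then
\[
\nu(F\mid\mathcal C_c)-\nu(F)=\frac{d}{dt}\log\nu_t(\mathcal C_c)\Big|_{t=0}=O(\rho^{r/2}),
\]
by the chain rule on $X$ and Lemma~\ref{lem:tree}(c). The same holds for $c'$, which proves \eqref{eq:sphere}.

We finish with the recursion of \cite{CLMM}. For our fixed $v$, let $I_j$ be the maximum in the lemma over the pinnings that leave $j$ vertices of $\partial Y$ unpinned. Then $I_0\le|Y\cap W|=|B(X,r)\cap W|\le3k^{2r}$, because a ball of radius $r$ that contains a light vertex $u$ lies in $B(u,2r)$. For $j\ge1$, some unpinned $u\in\partial Y$ contributes at most $\delta/j$ to \eqref{eq:sphere}. It is not adjacent to $v$, so it has the same allowed colors under $c$ and $c'$. Conditioning on its color gives $I_j\le I_{j-1}+(\delta/j)I$. Summing over $j$ and maximizing over $v$, we get $I\le3k^{2r}+O(\delta\log\log n)I$. Hence $I\le6k^{2r}$.
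\end{proof}

\subsection{The relaxation time of a cluster}

For $T\subseteq V$, let $C(T)$ be the least constant such that $\Var_Tf\le C(T)\sum_{v\in T}\Var_vf$ for all $f$. Equivalently, it is the largest relaxation time of the continuous-time dynamics on $T$ over the colorings outside $T$.

\begin{lemma}\label{lem:cluster}
Let $M$ be sparse, and let $U$ be a connected subset of an $M$-cluster with $\partial U\subseteq W\cup H$. Then $C(U)\le\theta^{\Delta(U)}e^{O(L\log\log n)}$.
\end{lemma}

\begin{proof}
Like \cite{Sch}, we split recursively at separators. A \emph{piece} is a set $T\subseteq U$ that induces a tree and has at most three edges to $V\setminus(T\cup W)$. With the colors outside it fixed, a piece is a tree instance, and these edges are its exceptional terminals. If a piece has at most two of them, split it at a centroid. If it has three, split it at the median of their endpoints, which leaves at most two in each part. By Lemma~\ref{lem:typical}(b), either $U$ is a piece, or it is unicyclic with $\partial U\subseteq W$. In the second case, first split it at a vertex of the cycle. All the resulting sets are pieces, and the recursion has depth $O(\log|U|)=O(\log\log n)$.

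Consider splitting $T$ at $z$ into components $T_i$. Call a vertex \emph{big} if its degree is at least $L$. If $z$ is big, call $T_i$ \emph{plain} when it has no big vertex, no edge to $V\setminus(T\cup W)$, and only one edge to $z$. If $z$ is not big, no component is plain. By Lemma~\ref{lem:blocks}(c), only $O(L)$ components are not plain. We claim that
\begin{equation}\label{eq:additive}
C(T)\le e^{O(L)}\Big(\max_iC(T_i)+\theta^{\deg z}\big(1+\max_{T_i\text{ plain}}C(T_i)\big)\Big).
\end{equation}
The point is that $\theta^{\deg z}$ multiplies only the plain components. For pieces without big vertices, \eqref{eq:additive} gives $C(T)\le C_*$ for some $C_*=e^{O(L\log\log n)}$. In general it then gives $C(T)\le e^{O(L)}(\max_iC(T_i)+\theta^{\Delta(U)}C_*)$, and the lemma follows by iteration.

To prove \eqref{eq:additive}, let $\nu$ be the law on $T$ given the colors outside. Let $\nu_c=\nu(\cdot\mid\sigma_z=c)$, which is a product over the $T_i$. Then
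\begin{equation}\label{eq:total}
\Var_\nu f=\sum_c\nu(\sigma_z=c)\Var_{\nu_c}f+\frac12\sum_{c,c'}\nu(\sigma_z=c)\nu(\sigma_z=c')\big(\nu_c(f)-\nu_{c'}(f)\big)^2 .
\end{equation}
Fix distinct colors $c,c'$ of positive probability. Let $\mathcal F_1$ be the event that the neighbors of $z$ in the non-plain components avoid both colors. Let $\mathcal F_2$ be the same event for the plain components. By Lemma~\ref{lem:tree}(a) and (d), respectively,
\[
\nu_c(\mathcal F_1)\ge e^{-O(L)},\qquad
\nu_c(\mathcal F_2)=\prod_u\frac{1-p_u(c)-p_u(c')}{1-p_u(c)}\ge\frac12\theta^{-\deg z}.
\]
Here (d) is applied to the tree formed by $z$ and the plain components, and $u$ ranges over the neighbors of $z$ in it. Let $\mathcal F=\mathcal F_1\cap\mathcal F_2$. Let $\mathcal V_c$ be the mean, under $\nu_c$, of the variance of $f$ given all colors outside the plain components. Recoloring $z$ with $c'$ maps $\nu_c(\cdot\mid\mathcal F)$ to $\nu_{c'}(\cdot\mid\mathcal F)$. So Cauchy--Schwarz and independence give
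\begin{align*}
\big(\nu_c(f)-\nu_c(f\mid\mathcal F_1)\big)^2&\le\Var_{\nu_c}f\,/\,\nu_c(\mathcal F_1),\\
\big(\nu_c(f\mid\mathcal F_1)-\nu_c(f\mid\mathcal F)\big)^2&\le\mathcal V_c\,/\,\nu_c(\mathcal F),\\
\big(\nu_c(f\mid\mathcal F)-\nu_{c'}(f\mid\mathcal F)\big)^2&\le\nu_c\big(\mathbf 1_{\mathcal F}\,(f(\sigma)-f(\sigma^{z\to c'}))^2\big)\,/\,\nu_c(\mathcal F).
\end{align*}
These three bounds, with the first two for $c'$, control $(\nu_c(f)-\nu_{c'}(f))^2$. By tensorization, $\Var_{\nu_c}f$ and $\mathcal V_c$ are at most the Dirichlet form of $f$ under $\nu_c$ times $\max_iC(T_i)$ and $\max_{\text{plain}}C(T_i)$, respectively. The last numerator, multiplied by $\nu(\sigma_z=c)$, is at most $2k$ times the term of $z$ in the Dirichlet form under $\nu$. Substituting into \eqref{eq:total} proves \eqref{eq:additive}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

We use the following result of Chen, Liu and Vigoda \cite[Theorem~1.14 and Section~2.1]{CLV}.

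\begin{theorem}[\cite{CLV}]\label{thm:CLV}
Let $\nu$ be a distribution on $[k]^n$. Suppose that under every conditioning on some of the coordinates, the support is connected by single-site changes, every positive one-site marginal probability is at least $b$, and the influence matrix has largest eigenvalue at most $\eta$. This matrix has the entry $\nu(\sigma_u=c'\mid\sigma_v=c)-\nu(\sigma_u=c')$ in position $((v,c),(u,c'))$ for $u\ne v$, and $0$ for $u=v$. If $0<x<1$ and $n\ge(2/x)(4\eta/b^2+1)$, then, with entropies taken under $\nu$,
\[
\Ent f\le(2/x)^{4\eta/b^2+1}\,\E_M\Ent_Mf\qquad\text{for all }f\ge0,
\]
where $M$ is a uniform set of $\lceil xn\rceil$ coordinates.
\end{theorem}

Fix the colors outside $\Lambda$ and work with the conditional law. On $\Lambda$ it is the law given a pinning of $\partial\Lambda$. Let $\nu$ be its marginal on $\Lambda\cap W$, padded with constant coordinates so that it is indexed by $V$. We check the hypotheses of Theorem~\ref{thm:CLV}. Every pinning extends, and the vertices of $W$ have degree at most $k-2$, so the conditional supports are connected. A vertex $v\in W$ and its neighbors are light. So, given the colors outside $B(v,1)$ and those of the pinned neighbors, each allowed color of $v$ occurs in one of at most $k^k$ completions. We can thus take $b=k^{-k}$. The absolute row sums of the influence matrix are at most $2I$, so Lemma~\ref{lem:SI} lets us take $\eta=(\log\log n)^{O(1)}$.

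Apply the theorem with $x=1/\log n$ to $\bar f=\mu_{\Lambda\setminus W}f$. Let $\Lambda_M=(\Lambda\setminus W)\cup(\Lambda\cap M)$. By the chain rule, adding $\Ent_{\Lambda\setminus W}f$ to the two entropies of $\bar f$ in the theorem gives $\Ent_\Lambda f$ and $\Ent_{\Lambda_M}f$. Therefore
\[
\Ent_\Lambda f\le C_0\,\E_M\Ent_{\Lambda_M}f,\qquad C_0=\exp\big((\log\log n)^{O(1)}\big).
\]
By Lemma~\ref{lem:blocks}(b), the sets $M$ that are not sparse contribute at most $(C_0/n)\Ent_\Lambda f$ to the right side. We absorb this into the left side.

Let $M$ be sparse. Given the colors outside $\Lambda_M$, its components $U$ are independent, so $\Ent_{\Lambda_M}f\le\sum_U\Ent_Uf$. Each $U$ satisfies the hypotheses of Lemma~\ref{lem:cluster}. Any distribution whose atoms have mass at least $p$ satisfies $\Var\sqrt f\le\Ent f\le(2+\log(1/p))\Var\sqrt f$ \cite{LO,DS}. Hence
\[
\Ent_Uf\le O(|U|)\,C(U)\sum_{v\in U}\Ent_vf .
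\]
Since $C_0(\log n)^{O(1)}e^{O(L\log\log n)}\le\exp((\log n)^{0.55})$, the entropy inequality follows. Applying it to $1+tf$ and letting $t\to0$ gives the variance inequality.\qed

\end{document}
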